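# Deterministic Exact Learning of Decision Trees, With and Without Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many membership queries a deterministic learner needs to identify a depth-$d$ decision tree on $n$ Boolean variables. The known bounds are $\Omega(2^d\log n)$ and $O(d\,4^d\log n)$, and Bshouty and Haddad-Zaknoon asked whether $4^d$ can be improved. We show that it can, and that the answer depends on adaptivity. First, by localizing disagreement to the cell of a single path, we give an **adaptive** algorithm with $O(d^2 2^d\log n)$ queries. A polynomial-time version uses $2^{(1+\epsilon)d}\,\mathrm{polylog}\,n$ queries, where the previous exponent was $5.83d$. Second, we show that one **fixed set** of $O(d^{3/2}2^{3d/2}\log n)$ queries identifies every tree. Finally, we prove that every such set has more than $2^{1.03d}$ points when $d$ is large. Thus the exponent $d$ can be reached with adaptivity or with randomness, but not in the absence of both.

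## 1 Introduction

In exact learning from membership queries, a learner requests labels of points of its choice and must recover the target function without error (Angluin, 1988). This is active learning with the entire domain as the pool. When labels come from experiments, both the number of queries and the number of rounds matter. The most restrictive learner is deterministic and uses one round. It is a fixed test suite that distinguishes every pair of possible targets.

Decision trees have been a central class in this model since the work of Kushilevitz and Mansour (1993). Let $\mathrm{DT}_d$ be the set of functions $\{0,1\}^n\to\{0,1\}$ computed by trees of depth at most $d$. Bshouty and Haddad-Zaknoon (2019, Section 1.3) consider four kinds of learner: deterministic or randomized, and adaptive or non-adaptive. For each they record a lower bound of $\Omega(2^d\log n)$ and an upper bound of $O(d\,4^d\log n)$. They pose improving on $4^d$ as an open problem, even with unlimited computation.

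We borrow the notion of a line tree from Soltani Moakhar et al. (2026). To bound the disagreement coefficient of decision trees on a grid, they cut a tree into *line trees*, one per path. They then study disagreement inside the cell of one path, which is again a grid.

On the Boolean cube, the coefficient alone cannot improve on $4^d$. It is at least $2^d$, and generic label bounds multiply it by the VC dimension, which is also at least $2^d$. We instead localize disagreement to cells at every height of the tree. Once the smaller cells are resolved, only $O(n)$ hypotheses compete in a larger cell, and the VC factor disappears.

Throughout, $1\le d\le n$, $n\ge2$, and $\log$ is base 2.

**Theorem 1.1.** *A deterministic algorithm exactly learns $\mathrm{DT}_d$ in $d$ rounds with $O(d^2 2^d\log n)$ queries. For $n\ge2d$, this is optimal within a factor $O(d^2)$.*

Nearly the same exponent is attainable efficiently.

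**Theorem 1.2.** *For every fixed $\epsilon>0$, a deterministic algorithm exactly learns $\mathrm{DT}_d$ in time $\mathrm{poly}(2^d,n)$ with $O(2^{(1+\epsilon)d}\log^7 n)$ queries. It outputs the multilinear polynomial of the target.*

Counting the ways in which two trees can disagree lets us reduce the number of rounds.

**Theorem 1.3.** *For each integer $1\le\rho\le d$, a deterministic algorithm exactly learns $\mathrm{DT}_d$ in $\rho$ rounds with*
$$O\big(\rho\,d^{3/2}\,2^{\,d+d/(2\rho)}\log n\big)$$
*queries. In particular, one fixed set of $O(d^{3/2}2^{3d/2}\log n)$ points identifies every tree.*

For each individual target, $O(d^2 2^d\log n)$ random points suffice with high probability (Corollary 4.1). One might expect a set of similar size to serve all targets at once. Our main lower bound shows that no such set exists.

**Theorem 1.4.** *Let $d$ be sufficiently large and $n\ge2d$. For every set of at most $2^{1.03d}$ points, two distinct functions in $\mathrm{DT}_d$ agree on all of them.*

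In summary, the contributions are:

- The optimal exponent for deterministic adaptive learning, reduced from $2d$ to $d$.
- A reduction of the deterministic polynomial-time exponent from $5.83d$ to $(1+\epsilon)d$.
- A reduction of the deterministic non-adaptive exponent from $2d$ to $1.5d$.
- A lower bound that separates deterministic non-adaptive learning from the other three models by a factor $2^{\Omega(d)}$.

## 2 Related Works

**Exact learning of decision trees:** Feldman's (2007) randomized algorithm, combined with a reduction of Bshouty and Costa (2016), uses $\mathrm{poly}(d)\,4^d\log n$ queries. Bshouty and Haddad-Zaknoon (2019) give two polynomial-time algorithms. The randomized one uses $\mathrm{poly}(d)\,4^d+2^d\log n$ queries, and the deterministic one uses $2^{5.83d}+2^{2d+o(d)}\log n$. Their 2021 paper gives a deterministic proper learner with $2^{2d+o(d)}\log n$ queries, whose time depends on $d$ as $2^{O(d^2)}$. Theorem 1.2 has a larger power of $\log n$ than these bounds. Running it after their procedure for finding the relevant variables removes the $2^{5.83d}$ term for every $n$.

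**Lower bounds and other models:** Earlier lower bounds are of order $2^d\log n$ (Bshouty, 2017; Eskenazis, Ivanisvili and Streck, 2023). Black et al. (2026) study query learning of real-domain trees whose leaves have distinct labels. With binary labels, a query does not reveal its leaf.

**Disagreement-based learning:** Querying where surviving hypotheses disagree goes back to Cohn, Atlas and Ladner (1994). Soltani Moakhar et al. (2026) use this approach to obtain multiplicative error guarantees. They do not consider deterministic learners or the gap between $2^d$ and $4^d$. Our localization resembles theirs, and we use their notion of a line tree, but none of their theorems.

**Techniques from elsewhere:** Dynamic programming over subcubes appears in Mehta and Raghavan (2002) and Bshouty and Haddad-Zaknoon (2021). Our counting bound samples Fourier characters, following Maurey's method, Bruck and Smolensky (1992), and especially Haviv and Regev (2015). The union bound by weight follows Karger (1999). Pairing positive and negative monomials to form paths is familiar from Nullstellensatz characterizations of search problems (Beame et al., 1998; Göös et al., 2022). Inverting a noise process by a bounded linear combination is familiar from population recovery (Moitra and Saks, 2013).

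## 3 Disagreement Between Decision Trees

### 3.1 Formal Definitions

Probabilities over the cube are uniform. The *degree* of a function is that of its real multilinear polynomial. Every function in $\mathrm{DT}_d$ has degree at most $d$. We use the standard fact that a nonzero polynomial of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the cube.

**Definition 3.1 (Differences).** Let $\mathcal E=\{f-g: f,g\in\mathrm{DT}_d,\ f\ne g\}$. The *weight* of $\psi\in\mathcal E$ is
$$\mathrm{wt}(\psi)=2^d\Pr[\psi(x)\ne0]\ge1.$$
A set $X$ *hits* $\mathcal D\subseteq\mathcal E$ if every member of $\mathcal D$ is nonzero somewhere on $X$.

**Definition 3.2 (Cells).** A *cell of height $k$* is a subcube obtained by fixing exactly $d-k$ variables. There are at most $(2n)^d$ cells of each height. The whole cube is the only cell of height $d$.

**Lemma 3.3 (Localization).** *Let $C$ be a cell of height $k$, and let $p\ne q$ be functions on $C$ computed by trees of depth at most $k$. Then $\mathbf 1_C\cdot(p-q)\in\mathcal E$.*

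*Proof.* Take the line tree that checks the $d-k$ conditions defining $C$ and outputs 0 when one fails. Attaching $p$ or $q$ at its end gives two distinct functions in $\mathrm{DT}_d$. ∎

### 3.2 An Upper Bound on the Number of Differences

A difference of small weight has a short description, even when both trees are complicated.

**Theorem 3.4.** *For $\alpha\ge1$, at most $2^{O(d^2\alpha^2\log n)}$ members of $\mathcal E$ have weight at most $\alpha$.*

The weight bounds the sum of the absolute Fourier coefficients. As a result, $O(d\alpha^2)$ sampled characters determine the difference. A union bound over each range of weights then gives the following lemma. Both proofs are in Appendix A.

**Lemma 3.5.** *Let $\mathcal D\subseteq\mathcal E$ and $|\mathcal D|\le2^B$, where $B\ge1$.*

*(a) The greedy algorithm finds a set of $O(2^dB)$ points that hits $\mathcal D$.*

*(b) Some set of $O(2^d\,d\sqrt{B\log n})$ points hits $\mathcal D$.*

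### 3.3 Which Differences Occur

If Theorem 3.4 held with $\alpha$ in place of $\alpha^2$, then $\mathrm{poly}(d)\,2^d\log n$ fixed queries would suffice. The next theorem is the obstruction. It shows that two trees can differ by an arbitrary three-valued polynomial of low degree, placed in a subcube.

**Theorem 3.6.** *Let $1\le k\le m$ with $m+k$ even, and let $\psi:\{0,1\}^m\to\{-1,0,1\}$ have degree at most $k$. There are Boolean functions $f,g$ on $\{0,1\}^m\times\{0,1\}^{16m}$, each computed by a tree of depth at most $16m+k$, such that*
$$f(x,z)-g(x,z)=\psi(x)\cdot\mathbf 1[z=0].$$

Reading the whole input would take depth $17m$, so each tree must always skip $m-k$ variables.

To arrange this, we write $\psi$ as a sum of signed monomials. Disjoint sets of values of $z$ serve as the vertices of a graph, with one terminal per monomial and a root at $z=0$. For each $x$, paths join the positive monomials that equal 1 to the negative ones that equal 1. At most one monomial is left over, and its path goes to the root.

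Away from the root, both trees compute the indicator of these paths. At one of its own terminals, a tree reads only $k$ bits of $x$. Along a path it reads all of $x$, but skips $m-k$ bits of $z$. The construction is in Appendix B.

## 4 A Deterministic Exact Learning Algorithm

### 4.1 One Level per Round

**Problem setup.** The target is $f\in\mathrm{DT}_d$. In each round, the learner submits a set of points and receives their labels.

**Algorithm intuition.** Each cell $C$ keeps a list $V(C)$ of surviving hypotheses. Candidates for a larger cell are assembled from the lists of its subcells. One query set then resolves the disagreements in all cells of that height together.

> **Algorithm 1.** Input: heights $0=k_0<k_1<\dots<k_\rho=d$.
>
> Let $V(C)$ consist of the two constant functions for every cell of height 0. For $t=1,\dots,\rho$:
>
> 1. For each cell $C$ of height $k_t$, form a set $H(C)$ of candidate functions. A candidate is a complete tree of depth $k_t-k_{t-1}$ on the free variables of $C$, with no variable repeated on a path. Each of its leaf cells $C'$ is assigned a function from $V(C')$.
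> 2. Let $\mathcal D_t$ contain $\mathbf 1_C\cdot(p-q)$ for all these cells and all distinct $p,q\in H(C)$.
> 3. Query a set $X_t$ that hits $\mathcal D_t$.
> 4. Let $V(C)$ contain the members of $H(C)$ that agree with $f$ on $X_t\cap C$.
>
> Return the member of $V(\{0,1\}^n)$.

**Correctness.** By induction, every member of $H(C)$ has depth at most the height of $C$. Lemma 3.3 therefore gives $\mathcal D_t\subseteq\mathcal E$. Any two candidates for $C$ differ somewhere on $X_t\cap C$, so $|V(C)|\le1$ after step 4.

We claim that $f|_C\in V(C)$ whenever $f|_C$ has depth at most the height of $C$. This holds at height 0. At height $k_t$, pad a tree for $f|_C$ to a complete tree of depth $k_t$, which is possible because $n\ge d$. Cut it after $k_t-k_{t-1}$ levels. By induction, each resulting subfunction belongs to the list of its cell. Hence $f|_C\in H(C)$, and it survives step 4. Taking $C$ to be the whole cube proves correctness.

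**Query complexity.** Suppose all gaps $k_t-k_{t-1}$ are at most $j$. Every list has at most two members, so $|H(C)|\le(2n)^{2^j}$. Thus
$$|\mathcal D_t|\le2^B,\qquad B=(d+2^{j+1})\log(2n).\tag{1}$$
Take $k_t=t$. By Lemma 3.5(a), each of the $d$ rounds uses $O(d2^d\log n)$ queries. This proves the upper bound in Theorem 1.1.

**Corollary 4.1.** *For each target, $O\big(d2^d(d\log n+\log(d/\delta))\big)$ uniformly random examples suffice for exact learning with probability $1-\delta$.*

*Proof.* Take $k_t=t$, and let each $X_t$ be a fresh batch of $N$ examples. This batch is independent of $\mathcal D_t$. It fails to hit $\mathcal D_t$ with probability at most $2^B\exp(-N2^{-d})$. Choose $N$ to make this at most $\delta/d$. ∎

### 4.2 Lower Bounds

For completeness, we recall the known adaptive bound. Let the first $d-1$ levels read $x_1,\dots,x_{d-1}$. Each of the $2^{d-1}$ resulting cells may compute any literal on the remaining variables. When $n\ge2d$, this gives at least $n^{2^{d-1}}$ functions. A deterministic learner therefore needs $2^{d-1}\log n$ queries, which completes Theorem 1.1.

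The one-round bound uses Theorem 3.6 together with a standard pigeonhole argument.

**Lemma 4.2.** *Let $m\ge4$ and $k\ge m/2+\sqrt{m\ln m}$. For every $Z\subseteq\{0,1\}^m$ with $|Z|\le2^{m-1}$, some nonzero $\psi:\{0,1\}^m\to\{-1,0,1\}$ of degree at most $k$ vanishes on $Z$.*

*Proof.* Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. To each set $A$ disjoint from $Z$, associate the integer vector $\big(\sum_{x\in A}\chi_S(x)\big)_{|S|>k}$. By Hoeffding's inequality, it has at most $2^m/m^2$ coordinates. Each coordinate takes at most $2^{m+2}$ values.

There are at least $2^{2^{m-1}}$ sets $A$, and $(m+2)2^m/m^2<2^{m-1}$. So two distinct sets $A,A'$ have the same vector. Take $\psi=\mathbf 1_A-\mathbf 1_{A'}$. ∎

*Proof of Theorem 1.4.* Let $m=\lfloor d/16.504\rfloor$. Let $k$ be the largest integer at most $0.504m$ for which $m+k$ is even. Then $16m+k\le d$ and $17m\le n$. For large $d$, Lemma 4.2 applies, and $17m-1\ge1.03d$ because $17/16.504>1.03$.

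Project the given points onto their first $17m$ coordinates, written $(x,z)$. There are at most $2^{17m-1}$ projected points. Hence some $z^*\in\{0,1\}^{16m}$ occurs with a set $Z$ of at most $2^{m-1}$ values of $x$.

Take $\psi$ from Lemma 4.2 and $f,g$ from Theorem 3.6. The functions $f(x,z\oplus z^*)$ and $g(x,z\oplus z^*)$ belong to $\mathrm{DT}_d$. Their difference is $\psi(x)\mathbf 1[z=z^*]$, which is nonzero but vanishes on every given point. ∎

### 4.3 Generalization to Fewer Rounds

*Proof of Theorem 1.3.* Run Algorithm 1 with gaps at most $j=\lceil d/\rho\rceil$, choosing each $X_t$ by Lemma 3.5(b). By (1),
$$|X_t|=O\big(2^d\,d\sqrt{d+2^{j+1}}\,\log n\big)=O\big(d^{3/2}2^{\,d+d/(2\rho)}\log n\big).$$
Such a set can be found by exhaustive search, without any queries. Summing over the rounds proves the theorem. ∎

### 4.4 Polynomial Time

On $O(d)$ variables, the $d$-round algorithm runs in time $2^{O(d)}$. There are $2^{O(d)}$ cells, each with $O(d)$ candidates, and the greedy step can work directly with truth tables.

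For general $n$, we partition the variables into $O(d)$ classes and force the variables in each class to be equal. The restricted target still has depth at most $d$. So $O(d^2 2^d\log d)$ queries reveal it on a subspace that can contain far more points than were queried.

Appendix C constructs $2^{\epsilon d}\,\mathrm{polylog}\,n$ such partitions. The values they reveal let us find the monomials of $f$ and compute their coefficients, which proves Theorem 1.2.

## 5 Conclusion

Localizing disagreement to cells improves the $4^d$ bound in all four query models. In three of them, the complexity is $2^d\log n$ up to a factor polynomial in $d$. Deterministic non-adaptive learning is the exception, and its exponent lies between $1.03d$ and $1.5d$.

We have not determined that exponent exactly, and we make no efficiency claim for Theorem 1.3. We also leave open whether two deterministic rounds suffice for $2^{d+o(d)}\log n$ queries.

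## Appendix Outline

Appendix A proves the counting and hitting-set bounds. Appendix B constructs the two trees used in the lower bound. Appendix C gives the polynomial-time algorithm.

## A Counting Proofs

*Proof of Theorem 3.4.* The Fourier coefficients of a leaf indicator are integer multiples of $2^{-d}$, supported on sets of size at most $d$. The same holds for every $\psi\in\mathcal E$. If $\mathrm{wt}(\psi)\le\alpha$, then Parseval's identity gives
$$\sum_S|\hat\psi(S)|\le2^d\sum_S\hat\psi(S)^2=\mathrm{wt}(\psi)\le\alpha.$$
Thus $\psi$ is the mean of a random member of $\{0\}\cup\{\pm\alpha\chi_S:|S|\le d\}$.

Let $\tilde\psi$ be the average of $s=\lceil8\alpha^2(d+3)\rceil$ independent draws. For each $x$, Hoeffding's inequality gives
$$\Pr\big[|\tilde\psi(x)-\psi(x)|\ge\tfrac12\big]\le2\exp\big(-s/(8\alpha^2)\big)<2^{-d-1}.$$
So for some sequence of draws, rounding $\tilde\psi$ gives $\psi$ outside a set of measure less than $2^{-d-1}$.

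One sequence cannot serve two different $\psi$, because distinct polynomials of degree at most $d$ differ on a set of measure at least $2^{-d}$. There are at most $(3(n+1)^d)^s=2^{O(d^2\alpha^2\log n)}$ sequences. ∎

*Proof of Lemma 3.5.* (a) Every weight is at least 1. By averaging, some point hits a $2^{-d}$ fraction of the members not yet hit. After $O(2^dB)$ greedy choices, none remain.

(b) Let $\alpha\in\{1,2,4,\dots,2^d\}$. By Theorem 3.4, for an absolute constant $c$, the number of members of $\mathcal D$ with weight in $[\alpha,2\alpha)$ is at most
$$2^{\min\{B,\ cd^2\alpha^2\log n\}}\le2^{\alpha\Lambda},\qquad\Lambda=d\sqrt{cB\log n}.$$
Draw $\lceil(\Lambda+1)2^d\rceil$ uniform points. Each such member is missed with probability at most $e^{-\alpha(\Lambda+1)}$. The expected number missed over all ranges is at most $\sum_\alpha e^{-\alpha}<1$. So some choice of points misses none. ∎

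## B Proof of Theorem 3.6

### B.1 Reading a String While Skipping Variables

A *tape* is an $L\times4$ array of bits, with columns $A_0,A_1,B_0,B_1$. It *spells* the binary string $\omega=\omega_1\cdots\omega_s$ if both of the following hold:

- Every row contains at most one 1.
- Listing the columns of the 1s from the first row to the last, and merging consecutive repeats, gives $A_{\omega_1}B_{\omega_2}A_{\omega_3}\cdots$.

A tape spells at most one string. Only the zero tape spells the empty string $\varnothing$. We write $\preceq$ for "is a prefix of" and $\prec$ for "is a proper prefix of".

**Lemma B.1.** *For each $p\in\{\mathrm{even},\mathrm{odd}\}$, there is a query procedure $\mathrm{Scan}_p$ that either rejects or returns a string $\sigma$ whose length has parity $p$. It has two properties.*

*(i) Suppose the tape spells $\omega$. If $|\omega|$ has parity $p$, the procedure returns $\omega$. Otherwise it returns $\omega$ without its last bit, or rejects if $\omega=\varnothing$.*

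*(ii) Suppose it returns $\sigma$. For any bit $\beta$ chosen afterwards, one can test whether the tape spells a member of $\{\sigma,\sigma\beta\}$. The scan and this test together read at most $3L+|\sigma|$ bits.*

*Proof.* Let $(X,Y)=(B,A)$ if $p$ is even, and $(X,Y)=(A,B)$ if $p$ is odd. Process the rows from last to first.

Initially read only columns $X_0$ and $X_1$, until one of them contains a 1. Call the rows passed before this happens the *tail*. If it never happens, the tail is the whole tape.

Read the row where it happens in full. Whenever a row is read in full, reject unless it contains exactly one 1, and make the column of that 1 *current*. In each further row, read the three columns other than the current one. If any of them contains a 1, read that row in full.

At the end, list the successive current columns in reverse order. If the list is $A_{\sigma_1}B_{\sigma_2}\cdots$ for a possibly empty string $\sigma$ whose length has parity $p$, return $\sigma$. Otherwise reject.

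If the tape spells a string, the tail contains its last run exactly when that run is in a $Y$ column. The fully read rows are the last occurrences of all the other runs. This proves (i).

For (ii), read column $Y_{1-\beta}$ in the tail. Outside the tail, an unread bit can only repeat the current column, so those rows spell $\sigma$. The whole tape therefore spells $\sigma$ or $\sigma\beta$ exactly when the newly read bits are all zero. We have read four bits in $|\sigma|$ rows and three bits in every other row. ∎

### B.2 The Two Functions

Set $\ell=m+k$, which is even, and $L=2m$. View $z$ as two tapes $(u,v)$. Together they contain $8L=16m$ bits.

Each coefficient of the multilinear polynomial of $\psi$ is a signed sum of at most $2^k$ values of $\psi$. The coefficients are therefore integers whose absolute values sum to at most $2^\ell$. Repeating monomials as needed, write
$$\psi=\sum_{i\in\{0,1\}^\ell}P_i-\sum_{j\in\{0,1\}^\ell}N_j,$$
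where each $P_i$ and $N_j$ is zero or a product of at most $k$ variables.

For each $x$, let $I_x=\{i:P_i(x)=1\}$ and $J_x=\{j:N_j(x)=1\}$. Then $|I_x|-|J_x|=\psi(x)\in\{-1,0,1\}$. Match these two sets as far as possible, and pair the leftover element, if there is one, with $\varnothing$.

This gives a set $M_x$ of pairs $(i,j)$ with distinct first coordinates and distinct second coordinates. It contains a pair $(i,\varnothing)$ exactly when $\psi(x)=1$. It contains a pair $(\varnothing,j)$ exactly when $\psi(x)=-1$.

The *path* of $(i,j)$ is the set
$$\{(i,\tau):\tau\preceq j\}\ \cup\ \{(\sigma,j):\sigma\preceq i\}.$$
It runs from $(i,\varnothing)$ through $(i,j)$ to $(\varnothing,j)$. Define $f$ and $g$ as follows.

- If $z\ne0$, both equal 1 when $(u,v)$ spells a pair on the path of some member of $M_x$. Otherwise both equal 0.
- If $z=0$, then $f=\mathbf 1[\psi(x)=1]$ and $g=\mathbf 1[\psi(x)=-1]$.

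Then $f-g=\psi(x)\mathbf 1[z=0]$. Exchanging $P$ with $N$, $u$ with $v$, and the coordinates of every pair exchanges $f$ with $g$. It therefore suffices to bound the depth of $f$.

### B.3 A Tree for $f$

Separate each path into its start and its two legs. We obtain that $f(x,u,v)=1$ exactly when $(u,v)$ spells a member of one of these sets:
$$\begin{aligned}
\mathrm{Start}_x&=\{(i,\varnothing):i\in I_x\},\\
\mathrm{Row}_x&=\{(i,\omega):(i,j)\in M_x,\ \varnothing\ne\omega\preceq j\},\\
\mathrm{Col}_x&=\{(\omega,j):(i,j)\in M_x,\ \omega\prec i\}.
\end{aligned}$$
In particular, $(\varnothing,\varnothing)$ belongs to their union exactly when $\psi(x)=1$.

The tree proceeds as follows, stopping at its first output.

1. Run $\mathrm{Scan}_{\rm even}$ on $u$ and $\mathrm{Scan}_{\rm odd}$ on $v$. If the first scan rejects or returns a string longer than $\ell$, output 0. Otherwise call its result $\sigma$.
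2. Suppose $|\sigma|=\ell$ and the second scan rejected. Read both tapes fully and evaluate $P_\sigma(x)$. Output 1 if $u$ spells $\sigma$, $v=0$ and $P_\sigma(x)=1$. Otherwise output 0.
3. Read all of $x$, which determines $M_x$. Suppose the second scan returned $\tau$, and some $(\sigma,j)\in M_x$ has $\tau\prec j$. Choose $\beta$ with $\tau\beta\preceq j$, and test whether $v$ spells $\tau$ or $\tau\beta$. If it does, read $u$ fully and output whether $u$ spells $\sigma$.
4. Read $v$ fully. Suppose it spells a string $j$, and some $(i,j)\in M_x$ has $\sigma\prec i$. Choose $\beta$ with $\sigma\beta\preceq i$, and output whether $u$ spells $\sigma$ or $\sigma\beta$. In every other case, output 0.

The two-string tests in steps 3 and 4 use Lemma B.1(ii).

**Every output 1 is correct.** Step 2 certifies membership in $\mathrm{Start}_x$. Step 3 certifies membership in $\mathrm{Row}_x$, because $\tau$ has odd length and so is nonempty. Step 4 certifies membership in $\mathrm{Col}_x$, because $|\sigma|$ and $\ell$ are even and so $\sigma\beta\prec i$.

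**Every 1-input is accepted.** An input in $\mathrm{Start}_x$ is accepted in step 2.

Consider an input in $\mathrm{Row}_x$ arising from $(i,j)$. Since $|i|$ is even, $\sigma=i$. The second scan returns an odd-length string $\tau\prec j$, and step 3 accepts.

Finally, consider an input $(\omega,j)\in\mathrm{Col}_x$ arising from $(i,j)$. Here $\sigma\preceq\omega\prec i$, so steps 1 and 2 give no output. An output in step 3 would require a pair $(\sigma,j')\in M_x$ with $j$ a nonempty prefix of $j'$. Since $|\sigma|<\ell$, this forces $\sigma=\varnothing$. It also forces $j=j'$, and hence $i=\varnothing$, contradicting $\omega\prec i$. So the input reaches step 4, which accepts it.

**Depth.** A run ending in step 1 or 2 reads at most $16m+k$ bits. A run ending in step 3 reads at most $3L+\ell$ bits of $v$. A run ending in step 4 reads at most $3L+\ell$ bits of $u$. In the last two cases the total is at most
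$$m+4L+(3L+\ell)=16m+k.\qquad∎$$

## C Proof of Theorem 1.2

Assume $\epsilon\le1$ and set $\eta=\epsilon/44$. Constants may depend on $\eta$. We may assume that $d$ exceeds a constant depending on $\eta$, by increasing $d$ and adding dummy variables. Write $1_T\in\{0,1\}^n$ for the indicator vector of $T\subseteq[n]$.

We use two published constructions.

**Fact C.1** (Naor and Naor, 1993; Alon et al., 1992). *For all $N,K,\delta$, there is a multiset of $O((K\log N/\delta)^2)$ strings in $\{0,1\}^N$ on which $|\mathbb E\chi_S|\le\delta$ whenever $1\le|S|\le K$. It is constructible deterministically in time polynomial in $N$ and its size.*

**Fact C.2** (Naor, Schulman and Srinivasan, 1995). *There is a family of $2^{O(K)}\log n$ maps $[n]\to[K]$ such that every set of size at most $K$ is mapped injectively by one of them. It is constructible deterministically in time $2^{O(K)}\mathrm{poly}(n)$.*

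### C.1 Hashing into $O(d)$ Buckets

**Lemma C.3.** *In time $\mathrm{poly}(2^d,n)$ one can construct a family $\mathcal H$ of at most $2^{\eta d}\log^3n$ maps $[n]\to[O(d)]$, such that every set of size at most $d$ is mapped injectively by one of them.*

*Proof.* Let $\kappa$ be a large constant, and let $R\in[\kappa d,2\kappa d)$ be a power of two. Apply Fact C.1 to $n\log R$ bits, with $K=2\log R$ and $\delta=1/R$. This gives $\mathrm{poly}(d)\log^2n$ maps $[n]\to[R]$ under which each pair collides with probability at most $2/R$.

For any set of size at most $d$, one of these maps leaves at most $2d/\kappa$ of its elements in collisions. Those elements occupy at most $d/\kappa$ buckets.

Enumerate the at most $(2e\kappa^2)^{d/\kappa}$ choices of these buckets. For each choice, rehash their variables into $\lceil2d/\kappa\rceil$ new buckets, using every map from Fact C.2. The resulting family has the required property. It has the stated size when $\kappa$ and $d$ are large. ∎

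### C.2 Simulating Individual Variables by Classes

**Lemma C.4.** *There is a constant $c$ for which one can construct, in time $\mathrm{poly}(2^d,n)$, an indexed family $\mathcal G$ of at most $2^{21\eta d}\log^2n$ maps $g:[n]\to[2c]$, with rational weights $w_g$, satisfying the following.*

*Given a map $h$ on $[n]$ and a set $T$ on which $h$ is injective, one can efficiently compute vectors $\nu_g(T)\in\{0,1\}^n$. Each $\nu_g(T)$ is constant on the fibers of $(h,g)$, and every $F\in\mathrm{DT}_d$ satisfies*
$$\Big|F(1_T)-\sum_{g\in\mathcal G}w_gF(\nu_g(T))\Big|<2^{-\eta d-1}.$$

*Proof.* The vectors $\nu_g(T)$ will be noisy copies of $1_T$, and the weights will extrapolate to noise rate zero.

**Parameters.** Choose a constant $\gamma>0$ so small that $a=\lceil\gamma d\rceil$ satisfies $2(d+1)(2ed/a)^{2a}\le2^{\eta d}$ for large $d$. Then also
$$W:=\sum_{l\le a}2^l\binom dl\le(2ed/a)^a\le2^{\eta d}.$$
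Let $q$ be the least power of two with $4d^2/q\le2^{-1/\gamma}$. Choose a constant power of two $c$ with $q/c\le a^2$. For $j=a,\dots,a+d$, set $p_j=j^2/q$. Then $p_j^a\le2^{-d}$.

**Extrapolation.** Write $b=a+d$. Every polynomial $\phi$ of degree at most $d$ satisfies
$$\phi(0)=\sum_{j=a}^b\lambda_j\phi(p_j),\qquad\lambda_j=\prod_{a\le l\le b,\ l\ne j}\frac{l^2}{l^2-j^2}.$$
If the product began at $l=1$, its absolute value would be
$$\frac{2(b!)^2}{(b-j)!\,(b+j)!}\le2.$$
Removing the factors with $l<a$ multiplies this by at most $(b^a/a!)^2\le(2ed/a)^{2a}$. Hence $\sum_j|\lambda_j|\le2^{\eta d}$.

**Construction.** Let $D=\lceil5\eta d\rceil$. Apply Fact C.1 to $n\log q$ bits, with $K=2d$ and $\delta=2^{-2D}$, obtaining a multiset $\Omega$. Each string assigns variable $i$ a pair $(y_i,\theta_i)$, where $0\le y_i<c$ and $0\le\theta_i<q/c$.

For each string and each $j$, include in $\mathcal G$ the map
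$$g(i)=\big(y_i,\ \mathbf 1[\theta_i<(j^2\bmod(q/c))]\big),$$
with weight $\lambda_j/|\Omega|$. The family has the stated size.

Set $\nu_g(T)_i=0$ if $h(i)\notin h(T)$. Otherwise let $s(i)$ be the member of $T$ in the same bucket as $i$, and set
$$\zeta_i=(y_i\oplus y_{s(i)})\,(q/c)+\theta_i,\qquad\nu_g(T)_i=\mathbf 1[\zeta_i<j^2],$$
where $\oplus$ is bitwise XOR. This vector is constant on the fibers of $(h,g)$. It equals 1 on $T$, because $q/c\le j^2$.

Call the variables in $h^{-1}(h(T))\setminus T$ *noisy*. Fix $j$, and write $\nu=\nu_g(T)$ for a random string of $\Omega$.

**Low moments.** We claim that every set $I$ of at most $a$ noisy variables satisfies
$$\Big|\mathbb E\prod_{i\in I}\nu_i-p_j^{|I|}\Big|\le2^{1-4\eta d}.\tag{2}$$
Compute the product by comparing each $\zeta_i$ with $j^2$, most significant bit first. Truncate this computation after $D$ bit reads.

A nonempty parity of at most $D$ of these bits is a nonempty parity of at most $2D$ original bits. So each of the at most $2^D$ outcomes has probability within $\delta$ of its probability under uniform bits.

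Under uniform bits, each read finishes the current comparison with probability at least $1/2$. Truncation therefore has probability at most $2^{-D}\sum_{l\le a}\binom Dl\le2^{\eta d-D}$. The total error is at most $2^D\delta+2^{\eta d-D}$, which proves (2).

**From moments to trees.** Restrict $F$ to the noisy variables by setting $T$ to 1 and the remaining variables to 0. Let $\phi(p)$ be its mean under independent Bernoulli$(p)$ bits. Then $\phi$ has degree at most $d$, and $\phi(0)$ is the desired value $F(1_T)$.

Write $F^{<l}$ for the terms of degree less than $l$. For each $l\ge0$, two bounds hold:

- The absolute values of the degree-$l$ coefficients of $F$ sum to at most $2^l\binom dl$.
- On the cube, $|F-F^{<l}|$ is at most a nonnegative combination of degree-$l$ multilinear monomials whose coefficients sum to at most $2^l\binom dl$.

Both follow by induction from $F=F_0+x_i(F_1-F_0)$, where $x_i$ is the root variable. In each case the bound $r(d,l)$ satisfies
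$$r(d,l)\le r(d-1,l)+2r(d-1,l-1),$$
with $r(d,0)=1$ and $r(0,l)=0$ for $l\ge1$.

Apply the first bound for $l<a$ and the second for $l=a$. Together with (2), they give
$$|\mathbb EF(\nu)-\phi(p_j)|\le W\,2^{1-4\eta d}+2Wp_j^a\le2^{2-3\eta d}.$$
After extrapolation, the error is at most $2^{2-2\eta d}$. This is less than $2^{-\eta d-1}$ for large $d$. ∎

### C.3 The Algorithm

**Queries.** For each $h\in\mathcal H$ and $g,g'\in\mathcal G$, restrict $f$ to vectors that are constant on the fibers of $(h,g,g')$. This is a tree of depth at most $d$ on $O(d)$ variables. Learn its truth table as in Section 4.4. The total number of queries is
$$|\mathcal H|\,|\mathcal G|^2\cdot O(d^2 2^d\log d)=O\big(2^{(1+44\eta)d}\log^7n\big).$$
The remaining steps make no queries.

**Evaluating further points.** Fix $h\in\mathcal H$, and call a set *separated* if $h$ is injective on it. Let $Y$ contain all vectors that are constant on the fibers of $(h,g)$ for some $g\in\mathcal G$. Then $0\in Y$ and $|Y|\le2^{O(d)}\log^2n$.

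Let $y\in Y$ and let $T$ be separated. Every value $f(y\oplus\nu_{g'}(T))$ is already known. Applying Lemma C.4 to $f(y\oplus\cdot)$ and rounding gives $f(y\oplus1_T)$ exactly. For separated $T$ of size at most $d$, we can therefore compute
$$\Delta_Tf(y)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(y\oplus1_{T'}).$$
In particular, $\Delta_Sf(0)$ is the coefficient of $\prod_{i\in S}x_i$ in $f$.

**Finding parts of monomials.** Call $T$ *visible* if it is separated, $|T|\le\eta d$, and $\Delta_Tf(y)\ne0$ for some $y\in Y$.

The operator $\Delta_T$ annihilates a leaf indicator unless the leaf's path contains all of $T$. So there are at most $4^d$ visible sets.

Suppose $S$ is separated and has a nonzero coefficient. We claim that every $T\subseteq S$ with $|T|\le\eta d$ is visible. The coefficient $\Delta_Sf(0)$ is a signed sum of the integers $\Delta_Tf(1_U)$ over $U\subseteq S\setminus T$. One of these integers is nonzero. Apply Lemma C.4 to that $U$ and to each of the $2^{|T|}$ trees $f(\cdot\oplus1_{T'})$. This gives
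$$\Big|\Delta_Tf(1_U)-\sum_gw_g\,\Delta_Tf(\nu_g(U))\Big|<\tfrac12.$$
Hence $\Delta_Tf(\nu_g(U))\ne0$ for some $g$. Since $\nu_g(U)\in Y$, the claim follows.

Start from the empty set, repeatedly add one variable, and keep the visible sets. This takes $O(4^dn)$ visibility tests. By the claim, it finds every subset of size at most $\eta d$ of every separated monomial of $f$.

**Recovering the polynomial.** Every separated monomial of $f$ is a union of $O(1/\eta)$ of the sets just found. Enumerate these $4^{O(d/\eta)}$ unions. For each separated union $S$ of size at most $d$, compute its coefficient $\Delta_Sf(0)$.

Every coefficient computed is correct. By Lemma C.3, each monomial of $f$ is separated by some $h\in\mathcal H$. Repeating the procedure for all $h$ and recording each monomial once therefore recovers $f$. For fixed $\epsilon$, the total time is $\mathrm{poly}(2^d,n)$. ∎
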